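\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of Phase Desynchronization in Pulse-coupled Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oscillators with evenly spaced phases fire in turn, so they can share a channel without a central scheduler. Gao and Wang gave a phase response function under which identical, all-to-all pulse-coupled oscillators approach even spacing from any distinct initial phases. In this paper, we prove their theorem using only the convergence of bounded monotone functions. Each oscillator is assigned its offset from an evenly spaced schedule. A pulse can only raise an offset, and cannot raise it above that of the sender. The phase jumps therefore tend to zero, which forces even spacing. Neither a case analysis nor an invariance principle is needed. The same offsets give the limiting phases and a sharp exponential error bound. We also show that independent uniform resets after simultaneous firings yield almost sure convergence when some initial phases coincide.
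\end{abstract}

\section{Introduction}

Pulse-coupled oscillators (PCOs) interact only at the instants when one of them completes a cycle. They were first studied to explain how pacemaker cells and fireflies come to act in unison \cite{peskin,mirollo}. The opposite behavior, desynchronization, is useful in wireless networks because it assigns each node its own time slot \cite{degesys}.

Two forms of desynchronization have been studied. The weak form asks for equal intervals between firings, and is analyzed in \cite{patel,pagliari,phillips}. Phase desynchronization asks that the phases themselves be evenly spaced. Algorithms for it use the firing times of both phase neighbors \cite{degesys}, a restricted listening interval \cite{pagliari}, or a designated anchor that ignores all pulses \cite{lien}.

Gao and Wang \cite{gao16} introduced a rule in which a pulse advances only the phases below $2\pi/N$, where $N$ is the number of PCOs. Their main theorem states that an all-to-all network of identical PCOs with distinct initial phases then achieves phase desynchronization. Their argument follows the total deviation of the phase differences from $2\pi/N$. It splits the change of this index at a pulse into five parts and three cases, and then tracks a short phase difference through several rounds to show that the index cannot stay constant at a positive value. The same index was later used for two-sided and nonlinear response functions \cite{gao17,anglea}. The shortest alternative known to us is that of Ferrante and Wang \cite{ferrante}, who treat the mirror-image rule, in which pulses delay the phases close to $2\pi$. They build a Lyapunov function from the shortest arc containing all phases, check in three cases that it does not increase, show that solutions leave its positive level sets, and apply an invariance principle for hybrid systems.

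In this paper, we prove the theorem of \cite{gao16} under its original hypotheses. The arguments above must show that a measure of uneven spacing decreases all the way to zero, although many pulses leave it unchanged. We avoid this task by showing, in one inequality, that the jumps of each PCO have a finite sum. The proof is complete in Sec.~III-A and uses no outside result on PCOs. The remaining parts of the paper draw consequences from it.

Some ingredients are not new. Invariance of the firing order is Theorem~2 of \cite{gao16}, and its derivation from a monotone update map is noted in \cite{anglea}. Our last step, that $N$ phase differences of at least $2\pi/N$ must all be equal, is used in \cite{gao16} to exclude long runs of ineffective pulses. Subtracting a desired formation from the state and following the extreme values are standard devices in consensus theory \cite{olfati,moreau}. Our contribution is the observation that, for this rule, they make every coordinate monotone and bounded.

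\section{PCO model and phase desynchronization}

This section recalls the setting of \cite{gao16} and states the theorem.

\subsection{PCO model}

There are $N\geq2$ PCOs with phases $\phi_1,\ldots,\phi_N$ and a common frequency $w>0$. We write
\[
\delta=\frac{2\pi}{N},\qquad T=\frac{2\pi}{w}.
\]
Given a phase response function $F$, the network evolves as follows:
\begin{enumerate}
\item Each phase starts in $[0,2\pi)$ and grows at rate $w$ between pulses.
\item A PCO whose phase reaches $2\pi$ \emph{fires}: it sends a pulse to all the others and restarts from $0$.
\item A PCO that receives a pulse at phase $\phi$ \emph{jumps} to $\phi^+=\phi+F(\phi)$.
\end{enumerate}
We view the phases as points on a circle of length $2\pi$. A restart does not move the sender on this circle, and we do not count it as a jump. When discussing a pulse, we write $z$ and $z^+$ for the values of a quantity just before and just after it. The notation $z(t)$ includes the effect of a pulse at time $t$.

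\subsection{Phase desynchronization}

Suppose that the initial phases are distinct. Label the PCOs so that $\phi_1(0)>\cdots>\phi_N(0)$, read all subscripts modulo $N$, and put
\[
\Delta_k=(\phi_k-\phi_{k+1})\bmod 2\pi .
\]

\begin{definition}
The network achieves \emph{phase desynchronization} if $\Delta_k(t)\to\delta$ as $t\to\infty$ for every $k$.
\end{definition}

Equivalently, the index $P=\sum_k|\Delta_k-\delta|$ of \cite{gao16} tends to $0$. The phase response function of \cite{gao16} is
\begin{equation}\label{eq:F}
F(\phi)=l\max\{\delta-\phi,\,0\},\qquad 0\leq\phi\leq2\pi .
\end{equation}

\begin{theorem}[Gao and Wang \cite{gao16}]\label{th:main}
Let $F$ be given by (\ref{eq:F}) with $0<l<1$. If the initial phases are distinct, then the network of Sec.~II-A achieves phase desynchronization.
\end{theorem}

The idea of the proof is that, under even spacing, every receiver would be at least $\delta$ ahead of the sender, whereas a pulse never pushes a receiver that far. So no pulse can make a receiver more advanced, relative to an evenly spaced schedule, than the sender already is.

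\section{Convergence properties of the algorithm}

\subsection{Convergence to even spacing}

We first record the basic facts about the firing order.

\begin{theorem}\label{th:order}
Under the hypotheses of Theorem~\ref{th:main}, the phases stay distinct and keep their cyclic order. In each interval $(t,t+T]$, every PCO fires at least once and only finitely often.
\end{theorem}

{\it Proof}: Between pulses the phases rotate rigidly. At a pulse the sender stays at the point $0$ of the circle, and the other phases undergo
\[
\phi\mapsto\max\{\phi,\,(1-l)\phi+l\delta\},
\]
a strictly increasing map of $(0,2\pi)$ into itself. This proves the first claim. Jumps go forward, so no PCO waits longer than $T$ to fire. Nonzero jumps start and end below $\delta$, so between two of its own firings a PCO must cross $[\delta,2\pi]$ at speed $w$. \hfill$\blacksquare$

In particular, $\sum_k\Delta_k=2\pi$ at all times. Let $J_k(t)$ be the sum of the jumps of PCO $k$ up to time $t$, and define its \emph{offset} by
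\begin{equation}\label{eq:x}
x_k(t)=\phi_k(0)+k\delta+J_k(t),\qquad k=1,\ldots,N.
\end{equation}
Then $\phi_k(t)\equiv wt-k\delta+x_k(t)\pmod{2\pi}$, so $x_k$ is the lead of PCO $k$ over the evenly spaced schedule $wt-k\delta$. For every $k$,
\begin{equation}\label{eq:gap}
\Delta_k=\delta+x_k-x_{k+1}.
\end{equation}
Indeed, this holds at $t=0$ (for $k=N$, use $N\delta=2\pi$). Both sides are constant between pulses. At a pulse the order is preserved, so both sides change by the jump of PCO $k$ minus the jump of PCO $k+1$.

\medskip
{\it Proof of Theorem~\ref{th:main}}: Suppose that a pulse from PCO $j$ moves PCO $i$, and write $i=j-m$ with $1\leq m\leq N-1$. After the pulse, PCO $j$ has phase $0$ and unchanged offset, and PCO $i$ has phase below $\delta$. Summing (\ref{eq:gap}) over the $m$ arcs between them gives
\begin{equation}\label{eq:key}
\delta>\phi_i^+=\Delta_{j-m}^++\cdots+\Delta_{j-1}^+=m\delta+x_i^+-x_j .
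\end{equation}
Hence $x_i^+<x_j$, and the largest offset never increases. Each $x_k$ is thus nondecreasing and bounded, so it converges. Consequently the jumps tend to $0$, and by (\ref{eq:gap}) each $\Delta_k$ has a limit $\Delta_k^\infty$.

Whenever PCO $k+1$ fires, PCO $k$ has phase $\Delta_k$ and jumps by $F(\Delta_k)$. This happens at arbitrarily late times and $F$ is continuous, so $F(\Delta_k^\infty)=0$, that is, $\Delta_k^\infty\geq\delta$. These $N$ limits sum to $2\pi=N\delta$, so each equals $\delta$. \hfill$\blacksquare$

\medskip
\begin{remark}
The linear form of (\ref{eq:F}) is not needed. The proof applies to any continuous $F$ such that $\phi+F(\phi)$ is strictly increasing, $0<F(\phi)<\delta-\phi$ on $[0,\delta)$, and $F=0$ on $[\delta,2\pi]$.
\end{remark}

\begin{remark}
The argument also gives convergence from distinct initial phases for the delaying rules of \cite{ferrante}. There $F$ is continuous, $\phi+F(\phi)$ is strictly increasing, $F=0$ on $[0,2\pi-\delta]$, and $2\pi-\delta-\phi<F(\phi)<0$ elsewhere. The order is preserved as before. Each PCO fires at arbitrarily late times, because the pulses never stop, the PCOs fire in turn, and two firings of one PCO are at least $T$ apart. If PCO $j$ moves PCO $i=j+m$, then (\ref{eq:key}) becomes
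\[
\delta>2\pi-\phi_i^+=m\delta+x_j-x_i^+ .
\]
So the offsets are nonincreasing and bounded below. The firings of PCO $k$ then give $F(2\pi-\Delta_k^\infty)=0$, and again $\Delta_k^\infty\geq\delta$ for all $k$. We do not address the stability and robustness statements of \cite{ferrante}, or the two-sided rules of \cite{gao17,anglea}, for which the offsets need not be monotone.
\end{remark}

\subsection{Limiting phases and convergence rate}

The offsets also show where the phases go and how fast. Put $x^*=\max_k x_k(0)$ and $D=x^*-\min_k x_k(0)$. For integers $n,m\geq0$, let
\[
b(n,m)=\sum_{0\leq s<m}\binom{n}{s}l^s(1-l)^{n-s}.
\]

\begin{theorem}\label{th:rate}
Under the hypotheses of Theorem~\ref{th:main}, a PCO with initial offset $x^*$ is never moved by a pulse. For all $k$, all integers $n\geq0$, and all $t\geq nT$,
\begin{align}
0\leq x^*-x_k(t)&\leq D\,b(n,N-1),\label{eq:rate1}\\
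|\Delta_k(t)-\delta|&\leq D\,b(n,N-1).\label{eq:rate2}
\end{align}
\end{theorem}

{\it Proof}: Let $x_r(0)=x^*$. Offsets never decrease and never exceed $x^*$, so $x_r$ is constant. For $0\leq m\leq N-1$, put $e_m=x^*-x_{r-m}$. These functions are nonincreasing with values in $[0,D]$, and $e_0=0$.

Let $m\geq1$. PCO $r-m+1$ fires during $(nT,(n+1)T]$. By (\ref{eq:F}) and (\ref{eq:gap}), PCO $r-m$ then jumps by at least $l(\delta-\Delta_{r-m})=l(e_m-e_{m-1})$. So $e_m^+\leq(1-l)e_m+l\,e_{m-1}$ at that pulse, and monotonicity gives
\begin{equation}\label{eq:rec}
e_m((n+1)T)\leq(1-l)\,e_m(nT)+l\,e_{m-1}(nT).
\end{equation}
By Pascal's rule, $b(n,m)$ satisfies this recursion with equality. Also $b(n,0)=0$, and $b(0,m)=1$ for $m\geq1$. Induction on $n$ yields $e_m(nT)\leq D\,b(n,m)\leq D\,b(n,N-1)$. This proves (\ref{eq:rate1}), and (\ref{eq:rate2}) follows from (\ref{eq:gap}). \hfill$\blacksquare$

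Thus $\phi_k(t)$ approaches $wt-k\delta+x^*$ on the circle. For fixed $N$ and $l$, the error after $n$ periods is $O(n^{N-2}(1-l)^n)$. An anchor, which is imposed by design in \cite{lien}, is here selected by the initial phases.

\section{Oscillators with coinciding initial phases}

Under the rules of Sec.~II-A, two PCOs with the same phase never separate. The remedy proposed and simulated in \cite{gao16} is that PCOs firing at the same instant restart from random phases instead of $0$. We take these phases to be independent and uniform on $[0,2\pi)$, with no further jump by the senders at that instant. The receivers may count simultaneous pulses as one pulse or as several, provided that they all use the same convention.

\begin{corollary}
With these random resets and with $F$ given by (\ref{eq:F}) for $0<l<1$, any initial phases lead almost surely to distinct phases at time $T$. The network, labeled by its order at time $T$, then achieves phase desynchronization.
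\end{corollary}

{\it Proof}: At a firing instant, all receivers undergo the same strictly increasing map with positive values. So no new coincidence arises among them, and a lone sender is the only PCO at phase $0$. Simultaneous senders almost surely draw phases that differ from one another and from all other phases. Hence, almost surely, a PCO that has fired never again shares its phase. There are then at most $N/2$ instants with random resets, so pulses still cannot accumulate. Every PCO fires by time $T$, so the phases at time $T$ are distinct. No random reset occurs afterwards, and Theorem~\ref{th:main} applies. \hfill$\blacksquare$

\section{An exactly solvable example}

We now show that the bounds of Theorem~\ref{th:rate} are attained for every $N$, $l$, and $n$. Fix $0<\varepsilon<\delta$, and take
\[
\phi_k(0)=2\pi-k\delta\quad(1\leq k<N),\qquad \phi_N(0)=\varepsilon .
\]
Then $r=N$, $D=\varepsilon$, and all offsets stay in $[2\pi,2\pi+\varepsilon]$. So (\ref{eq:key}) is impossible for $m\geq2$, and PCO $k$ can be moved only by PCO $k+1$.

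The phase of PCO $k$ counted without restarts is $wt-k\delta+x_k(t)$, which lies in $[2\pi n,2\pi(n+1))$ at $t=nT$. Hence the PCOs fire exactly once in each interval $(nT,(n+1)T]$, in the order $1,\ldots,N$. For $k<N$, neither $x_k$ nor $x_{k+1}$ has yet changed in this interval when PCO $k+1$ fires.

Assume that $e_m(nT)=\varepsilon\,b(n,m)$ for all $m$, as is true for $n=0$. Then $e_m(nT)\geq e_{m-1}(nT)$ for $m\geq1$, so the only jump of PCO $N-m$ in the next period equals $l(e_m(nT)-e_{m-1}(nT))$. Thus (\ref{eq:rec}) is an equality, and the assumption holds for $n+1$. In particular,
\[
\Delta_N(nT)-\delta=x^*-x_1(nT)=\varepsilon\,b(n,N-1)
\]
for all $n$. This quantity is positive, so even spacing need not be reached in finite time. For the values $N=5$ and $l=0.85$ simulated in \cite{gao16}, the factor after ten periods is $b(10,4)\approx1.35\times10^{-4}$.

\section{Conclusions}

For identical, all-to-all coupled PCOs with distinct initial phases, the desynchronization theorem of Gao and Wang follows from one inequality: a pulse cannot raise the offset of a receiver above that of the sender. The offsets therefore converge, and they can do so only at even spacing. The same variables identify the limiting schedule and give an error bound that is attained. With independent uniform resets after simultaneous firings, convergence holds almost surely from arbitrary initial phases.

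\end{document}
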